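# On the consistent selection among infinitely many nested models with possibly unnormalized probability densities

Claude

*Autonomous unpublished manuscript*

**Abstract.** Score matching fits a density without its normalizing constant. The criterion MIC of Bian, Chan, Cheng and Tong turns it into a fast selection rule by multiplying the fitted score by a deterministic factor, and is known to be consistent for a fixed finite list of nested models. We treat growing and infinite lists under the same regularity conditions on each model. We determine the asymptotic probability of correct selection and the first-order threshold that the factor must pass. The threshold is bounded below by a sum of eigenvalues of the Langevin operator of the true density, however the models are chosen. On the $d$-dimensional torus, generalized von Mises models attain this bound. When all such models of dimension $h\le n$ compete, the factor $n^{-h^\gamma/n}$ is consistent if and only if $\gamma\ge1+2/d$. The existing choice $\gamma=1$ breaks down at an explicit degree of order $\sqrt{\log n}$.

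## 1 Introduction

Many probability density functions (PDFs) used in directional statistics, robust regression and machine learning are known only up to a constant. Likelihood criteria such as AIC and BIC are then unavailable. Score matching (Hyvärinen 2005) removes the constant, and Matsuda et al. (2021) and Cheng and Tong (2024) built selection criteria on it by estimating a bias term. Bian et al. (2025) replaced the bias correction by a factor $C(n,k)$ depending only on the sample size $n$ and the order $k$. Their Theorem 1 gives sufficient conditions for the resulting criterion, MIC, to be consistent among a fixed finite number of nested models. It therefore presupposes a known upper bound on the true order.

Two lines of earlier work bear on this restriction. For general loss functions, Sin and White (1996) and Nguyen (2024) prove consistency over finite lists. For growing or infinite lists there are results for likelihood (Gassiat and van Handel 2013), pseudo-likelihood (Gao and Carroll 2017) and least squares (Mendes 2026). These results do not identify the penalty that score matching needs. The score matching objective contains two derivatives of the log density, while its population loss contains only one. As a result, each new parameter can overfit more than the previous one.

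In this paper we remove the bound on the order and find what its removal costs.

1. Theorem 1 gives the asymptotic probability of correct selection for growing and infinite lists. It yields necessary conditions and sufficient conditions on $C(n,k)$, which agree to first order under a mild spectral condition. It contains Theorem 1 of Bian et al. (2025).
2. Theorem 2 bounds the required penalty from below using only the true PDF and the model dimensions. It shows that MIC2, the consistent criterion of Bian et al., fails on long lists in wide generality.
3. Theorem 3 shows that this bound is attained on the torus. It gives a criterion, MIC3, that is almost surely consistent over all generalized von Mises models with at most $n$ parameters, without compactness. It also locates the breakdown of MIC2 exactly.

Several ideas are borrowed. Expressing selection probabilities through sums of squared Gaussian variables goes back to Shibata (1976); see Ng and Joe (2014) for weighted sums. Minimal penalties were studied by Birgé and Massart (2007), and penalties for growing variances arise in inverse problems (Cavalier and Golubev 2006). Koehler et al. (2023) linked the efficiency of score matching to the Poincaré constant, that is, to the first nonzero Langevin eigenvalue. Our lower bound uses the whole spectrum.

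Section 2 reviews MIC, Section 3 states the results, and Section 4 revisits two examples of Bian et al. Section 5 concludes. All proofs are in Appendix A.

## 2 The Criterion MIC

### 2.1 Fisher Divergence

Let $x_1,\dots,x_n$ be independent and identically distributed (IID) with PDF $p^*$ on $\mathbb R^d$ or on the torus $\mathbb T^d=(\mathbb R/2\pi\mathbb Z)^d$. Write $E$ for expectation under $p^*$ and $P_n$ for the sample average. For a PDF $q$, put
$$W(x,q)=-\|\nabla_x\log q(x)\|^2-2\Delta_x\log q(x),\qquad D_F(p^*\|q)=E\|\nabla_x\log p^*-\nabla_x\log q\|^2 .$$
Let $W^*=W(\cdot,p^*)$ and $H=E\|\nabla_x\log p^*\|^2$.

**Assumption 1.** We have $0<H<\infty$. Every candidate PDF $q$ is positive and twice differentiable, $W(\cdot,q)$ is integrable, and $EW(x,q)=H-D_F(p^*\|q)$.

### 2.2 MIC for Nested Models

Let $M_k=\{p_{k,\theta}:\theta\in\Theta_k\subset\mathbb R^{h_k}\}$ be a finite or infinite sequence of models, with $1\le h_1<h_2<\cdots$. The model $M_k$ is obtained from $M_{k+1}$ by setting the last $h_{k+1}-h_k$ coordinates to zero. Let $k_0$ be the smallest $k$ with $p^*\in M_k$, and put $m_k=h_k-h_{k_0}$. With $W_k(x,\theta)=W(x,p_{k,\theta})$, define
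$$G_{n,k}=\sup_{\theta\in\Theta_k}P_nW_k(\cdot,\theta),\qquad MIC(k)=C(n,k)\,G_{n,k}.$$
Thus $G_{n,k}$ is the maximized GIC of Bian et al. Throughout, $C(n,k)>0$ and $C(n,k)\to1$ for each fixed $k$. The criterion MIC2 has $C(n,k)=n^{-h_k/n}$.

The selected order $\hat k$ maximizes $MIC(k)$ over $k\le K_n$, where $k_0<K_n\le\infty$. The event $\{\hat k=k_0\}$ means that $k_0$ is the unique maximizer, and *consistent* means $P(\hat k=k_0)\to1$. For $k\ge k_0$, define
$$R_{n,k}=n(G_{n,k}-P_nW^*),\qquad T_{n,k}=\frac{R_{n,k}-R_{n,k_0}}{G_{n,k_0}},\qquad b_{n,k}=n\Big\{\frac{C(n,k_0)}{C(n,k)}-1\Big\}.$$
The gain $R_{n,k}$ is non-negative and nondecreasing in $k$. If $G_{n,k_0}>0$, then
$$MIC(k)<MIC(k_0)\iff T_{n,k}<b_{n,k}.\tag{2.1}$$
We call $b_{n,k}$ the penalty. It satisfies $b_{n,k}\ge n\log\{C(n,k_0)/C(n,k)\}$.

## 3 MIC with Many Candidate Models

### 3.1 A Uniform Approximation

**Assumption 2.** Each $\Theta_k$ is compact, and $|W_k(x,\theta)-W_k(x,\theta')|\le L_k(x)\|\theta-\theta'\|$ with $EL_k^2<\infty$.

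**Assumption 3.** For $k\ge k_0$, exactly one $\theta_k^*\in\Theta_k$ gives $p^*$, and it is an interior point. On a ball in $\Theta_k$ centred at $\theta_k^*$, the Hessian $\nabla_\theta^2W_k(x,\cdot)$ exists and is Lipschitz with an integrable constant $L_k'(x)$. With $g_k=\nabla_\theta W_k(x,\theta_k^*)$, the matrices
$$D_k=-E\nabla_\theta^2W_k(x,\theta_k^*),\qquad \Lambda_k=Eg_kg_k^T$$
exist and are positive definite.

These are the conditions of Bian et al., imposed on each model separately. Assumption 1 is their basic identity, and Assumption 2 follows from their Assumptions 6 and 7. Assumption 3 collects their Assumptions 4 and 8 and their nonsingularity condition. We have spelled out the interiority and integrability that their proof uses.

Since $D_F\ge0$, a Taylor expansion gives $Eg_k=0$. By that expansion and compactness, there are nondecreasing finite constants $\kappa_k\ge h_k$, $k\ge k_0$, such that the ball in Assumption 3 has radius at least $1/\kappa_k$ and
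$$EL_k^2\le\kappa_k,\qquad EL_k'\le\kappa_k,\qquad D_F(p^*\|p_{k,\theta})\ge\|\theta-\theta_k^*\|^2/\kappa_k\quad(\theta\in\Theta_k).\tag{3.1}$$
In particular, $D_k\succeq2I/\kappa_k$ and $E\|g_k\|^2\le\kappa_k$. Put
$$U_k=1+|W^*|^{1/2}+\|g_k\|+\|\nabla^2_\theta W_k(x,\theta_k^*)\|_F^{1/2},\qquad \ell_{n,k}=E\{U_k^2\min(1,U_k/\sqrt n)\}.$$
Then $\ell_{n,k}\ge n^{-1/2}$ is nondecreasing in $k$ and tends to zero for fixed $k$.

Call a sequence of integers $N_n>k_0$ *admissible* if $\kappa_{N_n}^{13}\ell_{n,N_n}\to0$. Bounded sequences are admissible, and for an infinite list some admissible sequence always tends to infinity. Call the list *polynomially regular* if $\kappa_k+EU_k^3=O(h_k^a)$ for some $a$. In that case $N_n$ is admissible whenever $h_{N_n}=o(n^{1/(28a)})$.

**Lemma 1.** *Under Assumptions 1–3, there is a universal constant $c$ such that, for all $n\ge1$, $m\ge k_0$ and $y>0$,*
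$$P(R_{n,k}>y\kappa_k^4\text{ for some }k\ge m)\le c\,(y\kappa_m)^{-1/2}.$$

The matrices $D_k$ and $\Lambda_k$ are leading submatrices of $D_{k+1}$ and $\Lambda_{k+1}$. The same holds for the lower triangular Cholesky factors $J_k$ in $D_k=J_kJ_k^T$. Hence there is a centred Gaussian sequence $\zeta_1,\zeta_2,\dots$ whose first $h_k$ terms have covariance $J_k^{-1}\Lambda_kJ_k^{-T}/(2H)$ for every $k\ge k_0$. Let $A_k$ be the covariance matrix of $(\zeta_j)_{h_{k_0}<j\le h_k}$, with largest eigenvalue $\rho_k$, and put
$$Q_k=\sum_{h_{k_0}<j\le h_k}\zeta_j^2,\qquad t_k=EQ_k=\frac{\operatorname{tr}(D_k^{-1}\Lambda_k)-\operatorname{tr}(D_{k_0}^{-1}\Lambda_{k_0})}{2H}.$$
The next result makes Proposition 1 of Bian et al. joint and uniform in $k$.

**Proposition 1.** *Under Assumptions 1–3, if $N_n$ is admissible, then*
$$\sup_{(b_k)}\big|P(T_{n,k}<b_k,\ k_0<k\le N_n)-P(Q_k<b_k,\ k_0<k\le N_n)\big|\to0,$$
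*where the supremum is over all sequences in $(-\infty,\infty]$.*

### 3.2 Consistency of MIC

Define
$$\underline b_n=\inf_{k_0<k\le K_n}b_{n,k},\qquad r_n=\inf_{k_0<k\le K_n}\frac{b_{n,k}}{t_k}.$$

**Theorem 1.** *Let Assumptions 1–3 hold and $K_n\le\infty$. Suppose either that $K_n$ is admissible, or that for some admissible $N_n\to\infty$ we have $b_{n,k}\ge\kappa_k^4$ whenever $N_n<k\le K_n$.*

1. *The probability of correct selection satisfies*
$$P(\hat k=k_0)=P(Q_k<b_{n,k}\text{ for all }k_0<k\le K_n)+o(1).\tag{3.2}$$
*Hence MIC is consistent if and only if the Gaussian probability on the right tends to one.*
2. *Consistency requires $\underline b_n\to\infty$ and $\liminf r_n\ge1$.*
3. *Suppose that $t_k$ is bounded, or that $t_k\to\infty$ and $\rho_k\log\log t_k=o(t_k)$. Then $\underline b_n\to\infty$ and $\liminf r_n>1$ imply consistency. Without this supposition, the implication holds once $t_k$ is replaced by $2t_k\log\log(t_k+e^e)$ in the definition of $r_n$.*

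**Corollary 1.** *Under Assumptions 1–3 with a fixed finite $K$, MIC is consistent if and only if $n\log\{C(n,k)/C(n,k_0)\}\to-\infty$ for all $k_0<k\le K$.*

The "if" part gives Theorem 1 of Bian et al. At the other extreme, the order need not be bounded at all.

**Corollary 2.** *Let Assumptions 1–3 hold and $K_n=\infty$. Let $w_k$ be positive and strictly increasing with $\kappa_k^4=O(w_k)$. If $a_n\to\infty$ and $a_n=o(n)$, then $C(n,k)=\exp(-a_nw_k/n)$ is consistent.*

For example, $w_k=e^{h_k}$ works for every polynomially regular list, with no knowledge of $p^*$.

**Remark 1.** The trace $\operatorname{tr}(D_k^{-1}\Lambda_k)$ is the bias term of Matsuda et al. (2021) and Cheng and Tong (2024). MIC need not estimate it. On long lists, however, Theorem 1 shows that the penalty must grow at least as fast as it does.

### 3.3 A Lower Bound for the Penalty

Put $\mathcal Lu=\Delta u+\nabla\log p^*\cdot\nabla u$, $\mathcal E(u,v)=E(\nabla u\cdot\nabla v)$ and $\mathcal E(u)=\mathcal E(u,u)$. The min–max values of the Langevin operator $-\mathcal L$ are
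$$\lambda_j=\inf_{\dim V=j+1}\ \sup_{0\ne u\in V}\frac{\mathcal E(u)}{Eu^2},\qquad j\ge0,$$
where $V$ ranges over subspaces of $\{u:Eu^2+\mathcal E(u)<\infty\}$. They depend only on $p^*$.

**Assumption 4.** For $k\ge k_0$ and $\theta$ near $\theta_k^*$, some unnormalized version of $\log p_{k,\theta}(x)$ is $C^4$ in $(x,\theta)$. At $\theta_k^*$, its first $\theta$-derivatives and their $x$-gradients lie in $L^2(p^*)$, and the $x$-gradients of its second $\theta$-derivatives lie in $L^1(p^*)$.

**Theorem 2.** *Under Assumptions 1–4, the $j$-th smallest eigenvalue of $A_k$ is at least $\lambda_j/H$. In particular,*
$$t_k\ge t_k^-:=H^{-1}(\lambda_1+\dots+\lambda_{m_k}).$$
*Suppose also that $\lambda_m/(\lambda_1+\dots+\lambda_m)\to0$. If $\limsup b_{n,k_n}/t_{k_n}^-<1$ for some admissible $k_n\to\infty$ with $k_n\le K_n$, then $P(\hat k=k_0)\to0$.*

Let $\omega_d$ denote the volume of the unit ball in $\mathbb R^d$.

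**Corollary 3.** *Consider any infinite, polynomially regular list satisfying Assumptions 1–4. Put*
$$h_n^*=\begin{cases}\omega_d\{(1+2/d)H\log n\}^{d/2}&\text{on }\mathbb T^d,\\ 2H(\log n)/\alpha&\text{for the Baker PDF }p^*(x)\propto e^{-\alpha x^2/2}(1+x^2)^{-\nu}\text{ on }\mathbb R,\ \alpha>0.\end{cases}$$

1. *Suppose some $k_n\le K_n$ satisfies $h_{k_n}=n^{o(1)}$ and $\liminf h_{k_n}/h_n^*>1$. Then MIC2 has $P(\hat k=k_0)\to0$.*
2. *On $\mathbb T^d$, let $K_n=\infty$ and $h_{k+1}=O(h_k)$. Then $C(n,k)=n^{-h_k^\gamma/n}$ gives $P(\hat k=k_0)\to0$ for every $0<\gamma<1+2/d$.*

### 3.4 A New Criterion: MIC3

Corollary 3 suggests the criterion
$$MIC3(k)=n^{-h_k^{1+2/d}/n}\times G_{n,k},$$
whose factor still costs $\mathcal O(1)$ to compute. We now show that on the torus both the exponent $1+2/d$ and the constant in $h_n^*$ are attained.

Let $\mathcal J_k=\{j\in\mathbb Z^d:0<\|j\|\le k\}$, and let $\mathcal V_k$ be the space of real trigonometric polynomials with frequencies in $\mathcal J_k$. The *generalized von Mises model* of degree $k$ is
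$$M_k=\{p\propto e^u:u\in\mathcal V_k\},\qquad h_k=|\mathcal J_k|\sim\omega_dk^d .$$
Its parameter space is all of $\mathbb R^{h_k}$. See Mardia et al. (2016) for score matching in directional families. The variables $Q_k$ and their means $t_k$ are defined as before. Put
$$\bar N_n=\max\{k:h_k\le n/\log^2n\},\qquad K_n^*=\{(1+2/d)H\log n\}^{1/2}.$$

**Theorem 3.** *Let $p^*$ be a non-uniform generalized von Mises PDF, and let $h_{K_n}\le n$.*

1. *We have $t_k\sim t_k^-\sim d\,\omega_dk^{d+2}/\{(d+2)H\}$. Suppose that $b_{n,k}\ge\exp(k\log^2n)$ for $\bar N_n<k\le K_n$, which is no restriction if $K_n\le\bar N_n$. Then $\underline b_n\to\infty$ and $\liminf r_n\ge1$ are necessary for consistency, while $\underline b_n\to\infty$ and $\liminf r_n>1$ are sufficient.*
2. *Let $K_n=\max\{k:h_k\le n\}$ and $C(n,k)=n^{-h_k^\gamma/n}$. If $\gamma\ge1+2/d$, then almost surely $\hat k=k_0$ for all large $n$. If $0<\gamma<1+2/d$, then $P(\hat k=k_0)\to0$.*
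3. *For MIC2, $P(\hat k=k_0)$ tends to one if $\limsup K_n/K_n^*<1$, and to zero if $\liminf K_n/K_n^*>1$. For $d=1$, with $\Phi$ the standard normal distribution function,*
$$P(\hat k=k_0)=\Phi\Big(\frac{2\sqrt5}{3}\cdot\frac{K_n^*-K_n}{\sqrt{K_n^*}}\Big)+o(1).\tag{3.3}$$

On the circle, MIC2 is therefore consistent if and only if $(\sqrt{3H\log n}-K_n)/(\log n)^{1/4}\to\infty$.

## 4 Examples

### 4.1 Polynomial Regression with Baker Errors

The proofs of Lemma 1, Proposition 1 and Theorem 1 use only the stated properties of $W_k$. They therefore apply to conditional PDFs of IID pairs $(y,z)$, with derivatives taken in $y$. Theorem 2 does not carry over, and here MIC2 tolerates far more candidates.

Let $z$ have a density bounded above and away from zero on a compact interval, with orthonormal polynomials $\phi_0=1,\phi_1,\dots$. Consider
$$y=\sum_{j=0}^k\beta_j\phi_j(z)+s\varepsilon,$$
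where $\varepsilon$ is independent of $z$ and has the Baker PDF of Corollary 3. Let $\beta$ range over a ball of fixed radius about zero, and $\eta=(s,\alpha,\nu)$ over a compact convex subset of $(0,\infty)^3$. Assume that the true parameter is interior.

**Corollary 4.** *In this model there is $c>0$ such that MIC2 is consistent whenever $K_n\le n^c$.*

### 4.2 Wind Direction Data

The bivariate wind data of Bian et al. have $n=365$, and their fit gives $H\approx1$. These values give $K_n^*\approx3.4$. This is only a substitution into an asymptotic formula, but it suggests that the limit on MIC2 can matter at low degrees.

## 5 Conclusion

The consistency of MIC extends from finite lists to infinite ones, provided the penalty keeps pace with $t_k$. On $\mathbb T^d$ this forces growth at least of order $h^{1+2/d}$, and MIC3 shows that this exponent suffices for generalized von Mises models. Like Theorem 1 of Bian et al., our theorems concern IID data. We have not optimized the powers of $\kappa_k$ in Section 3.1, and we do not claim that Corollary 3 is sharp on $\mathbb R$. Dependent data and non-identifiable models are natural next cases.

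## A Appendix

The letter $c$ denotes positive constants that do not depend on $n$ or $k$ and may change from line to line.

### A.1 Proof of Lemma 1

We use the standard peeling argument. Fix $k\ge k_0$ and write $\kappa=\kappa_k$. For $\theta_k^*+v/\sqrt n\in\Theta_k$, put
$$F(v)=nP_n\{W_k(\cdot,\theta_k^*+v/\sqrt n)-W^*\},\qquad\Omega(r)=\sup_{\|v\|\le r}|F(v)-EF(v)|.$$
By (3.1), $EF(v)\le-\|v\|^2/\kappa$.

The functions $W_k(\cdot,\theta)-W^*$ with $\|\theta-\theta_k^*\|\le\delta$ have envelope $\delta L_k$. For $0<\epsilon\le1$, they are covered by $(3/\epsilon)^{h_k}$ brackets of $L^2(p^*)$-size $2\epsilon\delta(EL_k^2)^{1/2}$. The expected supremum of an empirical process is at most a universal multiple of its bracketing integral, taken up to the norm of the envelope (van der Vaart 1998, Corollary 19.35). Hence
$$E\Omega(r)\le c\,(h_kEL_k^2)^{1/2}r\le c\kappa r.$$
Splitting $\{\|v\|>r\}$ into dyadic shells gives
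$$P\{F(v)\ge0\text{ for some }\|v\|>r\}\le\sum_{i\ge0}P\{\Omega(2^{i+1}r)\ge4^ir^2/\kappa\}\le c\kappa^2/r.\tag{A.1}$$
Outside this event, $R_{n,k}\le\Omega(r)$. Taking $r=\sqrt{\kappa z}$ yields $P(R_{n,k}>z)\le c(\kappa_k^3/z)^{1/2}$.

Now group the indices $k\ge m$ according to $2^i\kappa_m\le\kappa_k<2^{i+1}\kappa_m$. Each group is finite because $\kappa_k\ge h_k\ge k$. Apply the last bound to the largest index of each nonempty group, with $z=y(2^i\kappa_m)^4$. Since $R_{n,k}$ is nondecreasing in $k$, the probability in the lemma is at most $\sum_{i\ge0}c(y2^i\kappa_m)^{-1/2}$. ∎

### A.2 Proof of Proposition 1

Write $N=N_n$, $\kappa=\kappa_N$, $\ell=\ell_{n,N}$ and $Y_k=\sqrt nP_ng_k$. Note that $E\|Y_N\|^2\le\kappa$.

*Step 1: quadratic expansion.* If a scalar or matrix function $X$ satisfies $\|X\|_F\le U_N^2$, truncation at $U_N^2=n$ gives
$$E\|(P_n-E)X\|_F\le\{n^{-1}E(U_N^4;U_N^2\le n)\}^{1/2}+2E(U_N^2;U_N^2>n)\le\ell^{1/2}+2\ell.\tag{A.2}$$
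Let $F$ be as in Section A.1 for the model $M_N$, and let $r=a\kappa^2$ with $a$ fixed. For large $n$ we have $r/\sqrt n\le1/\kappa$. Taylor's theorem and (A.2) give
$$\sup_{\|v\|\le r}\big|F(v)-v^TY_N+\tfrac12v^TD_Nv\big|=O_p(\kappa^4\ell^{1/2}+\kappa^7n^{-1/2})=O_p(\kappa^4\ell^{1/2}).$$

For $k_0\le k\le N$, $R_{n,k}$ is the maximum of $F$ over those $v$ supported on the first $h_k$ coordinates. All such $v$ with $\|v\|\le r$ are feasible. By (A.1), all these maxima are attained in $\|v\|\le r$, except with probability $c/a$. The maximizers $D_k^{-1}Y_k$ of the quadratic have norm at most $\kappa\|Y_N\|/2$, so they also lie in that ball except with probability $c/a$. As $a$ is arbitrary,
$$\max_{k_0\le k\le N}\big|R_{n,k}-\tfrac12Y_k^TD_k^{-1}Y_k\big|=O_p(\kappa^4\ell^{1/2}).$$
The quadratic forms are uniformly $O_p(\kappa^2)$. Also $G_{n,k_0}=H+O_p(\ell^{1/2})$, by (A.2) and Lemma 1. Therefore
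$$\max_{k_0<k\le N}|T_{n,k}-q_k(Y_N)|=O_p(\kappa^4\ell^{1/2}),\qquad q_k(Y_N):=\frac{Y_k^TD_k^{-1}Y_k-Y_{k_0}^TD_{k_0}^{-1}Y_{k_0}}{2H}.\tag{A.3}$$

*Step 2: Gaussian coupling.* Let $Z$ be centred normal with covariance $\Lambda_N$. Then $(q_k(Z))_k$ has the law of $(Q_k)_k$.

Let $f$ be 1-Lipschitz, and let $f_\sigma$ be its convolution with the centred normal law of covariance $\sigma^2I$, where $\sigma\le1$. Then $|f-f_\sigma|\le\sigma\kappa^{1/2}$. The second and third directional derivatives of $f_\sigma$ are bounded by $c/\sigma$ and $c/\sigma^2$. Its second-order Taylor remainder at an increment $z$ is thus at most $c\sigma^{-2}\|z\|^2\min(1,\|z\|)$. Replacing the summands of $Y_N$ by Gaussian ones, one at a time as in Lindeberg's method, gives
$$|Ef(Y_N)-Ef(Z)|\le2\sigma\kappa^{1/2}+c\sigma^{-2}(\ell+n^{-1/2}E\|Z\|^3)\le c(\sigma\kappa^{1/2}+\sigma^{-2}\kappa^{3/2}\ell).$$
Take $\sigma=(\kappa\ell)^{1/3}$. By Kantorovich–Rubinstein duality, the sample and $Z$ can be coupled so that $E\|Y_N-Z\|\le c\kappa^{5/6}\ell^{1/3}$. Moreover,
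$$|q_k(Y_N)-q_k(Z)|\le c\kappa\|Y_N-Z\|(\|Y_N\|+\|Z\|).$$
Together with (A.3) and admissibility, this gives
$$\max_{k_0<k\le N}|T_{n,k}-Q_k|=O_p(\kappa^4\ell^{1/2}+\kappa^{7/3}\ell^{1/3})=o_p(\kappa^{-2}).$$

*Step 3: anti-concentration.* The variable $Q_k$ is the sum of $\rho_k\chi_1^2$ and an independent variable, and $\rho_k\ge\rho_{k_0+1}>0$. Hence $\sup_bP(|Q_k-b|\le\epsilon\kappa^{-2})\le c\sqrt\epsilon/\kappa$. There are at most $\kappa$ indices $k$. So the supremum in the proposition is at most $c\sqrt\epsilon+o(1)$ for every $\epsilon>0$. ∎

### A.3 Proof of Theorem 1 and Corollaries 1 and 2

*Part 1.* By Assumption 2 and the uniform law of large numbers, $G_{n,k}\to H-\min_\theta D_F(p^*\|p_{k,\theta})$ for each fixed $k$. The limit is less than $H$ for $k<k_0$ and equals $H$ for $k=k_0$. So with probability tending to one, $G_{n,k_0}>H/2$ and $k_0$ beats every smaller order. If $K_n$ is admissible, (3.2) now follows from (2.1) and Proposition 1.

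Otherwise, apply Proposition 1 to $\min(N_n,K_n)$. The indices $k>N_n$ can be dropped from the left side of (3.2), by Lemma 1 with $y=H/4$. They can be dropped from the right side because $t_k\le\kappa_k^2/(4H)$, so that
$$\sum_{k>N_n}P(Q_k\ge\kappa_k^4)\le c\sum_{k>N_n}k^{-2}\to0.$$

*Part 2.* If $b_{n,k_n}\le b<\infty$ along a subsequence, the Gaussian probability is at most $P(Q_{k_0+1}<b)<1$ there. If $b_{n,k_n}\le(1-\epsilon)t_{k_n}$ along a subsequence, it is at most $1-\epsilon^2/3$. This follows from the Paley–Zygmund inequality and $EQ_k^2\le3t_k^2$.

*Part 3.* If $t_k$ is bounded, then $\sup_kQ_k<\infty$ almost surely, and $\underline b_n\to\infty$ suffices. So let $t_k\to\infty$. Lemma 1 of Laurent and Massart (2000) implies the following. If $Q$ is the squared norm of a centred Gaussian vector whose covariance has trace $t$ and largest eigenvalue $\rho$, then
$$P\big(|Q-t|>2\sqrt{\rho ty}+2\rho y\big)\le2e^{-y}.\tag{A.4}$$
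Group the indices by $(1+\delta)^i\le t_k<(1+\delta)^{i+1}$. Apply (A.4) to the last index of each nonempty group, with $y=(1+\delta)\log i$. Use the Borel–Cantelli lemma and the monotonicity of $Q_k$, and let $\delta\downarrow0$. Since $\rho_k\le t_k$, we get $\limsup Q_k/(2t_k\log\log t_k)\le1$ almost surely. If $\rho_k\log\log t_k=o(t_k)$, we get $\limsup Q_k/t_k\le1$.

In either case, for large fixed $m$ and all large $n$, the probability that $Q_k\ge b_{n,k}$ for some $m<k\le K_n$ is as small as we wish. For $k\le m$ we have $Q_k\le Q_m<\underline b_n$ with probability tending to one.

*Corollaries.* Corollary 1 is the case of bounded $K_n$, since $b_{n,k}\to\infty$ is equivalent to $n\log(1+b_{n,k}/n)\to\infty$. In Corollary 2, $b_{n,k}\ge a_n(w_k-w_{k_0})\ge ca_n\kappa_k^4$ for all $k>k_0$. Lemma 1, with $y$ a small multiple of $a_n$, excludes all these orders at once. Smaller orders are excluded as in Part 1. ∎

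### A.4 Proof of Theorem 2 and Corollary 3

For $a\in\mathbb R^{h_k}$, let $u_a$ and $v_a$ be the first and second derivatives of the unnormalized log density at $\theta_k^*$ in the direction $a$. Differentiation gives
$$a^Tg_k=-2\mathcal Lu_a,\qquad a^T\nabla_\theta^2W_k(x,\theta_k^*)a=-2\|\nabla u_a\|^2-2\mathcal Lv_a.$$
Thus $\mathcal Lu_a\in L^2(p^*)$ and $\mathcal Lv_a\in L^1(p^*)$. Integration by parts gives
$$E\mathcal Lv_a=0,\qquad E\{(u_a-Eu_a)\mathcal Lu_a\}=-\mathcal E(u_a).$$
On $\mathbb R^d$ this is justified by inserting a smooth cutoff $\chi(x/r)$; by Assumption 4, the extra terms are $O(1/r)$. Consequently,
$$a^TD_ka=2\mathcal E(u_a),\qquad a^T\Lambda_ka=4E(\mathcal Lu_a)^2,\qquad \mathcal E(u_a)^2\le\operatorname{Var}(u_a)\,E(\mathcal Lu_a)^2.\tag{A.5}$$
In particular, $u_a$ is nonconstant for $a\ne0$. The Rayleigh quotient of the covariance of $(\zeta_j)_{j\le h_k}$ at $J_k^Ta$ is
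$$\frac{a^T\Lambda_ka}{2H\,a^TD_ka}=\frac{E(\mathcal Lu_a)^2}{H\mathcal E(u_a)}\ge\frac{\mathcal E(u_a)}{H\operatorname{Var}(u_a)}.$$

Let $\mu_1\le\mu_2\le\cdots$ be the eigenvalues of the principal submatrix $A_k$. Its first $j$ eigenvectors, padded with zeros, give a $j$-dimensional space of functions $u_a$ on which $\mathcal E(u)\le H\mu_j\operatorname{Var}(u)$. Adjoining the constants gives a space of dimension $j+1$ on which $\mathcal E(u)\le H\mu_jEu^2$. Hence $\lambda_j\le H\mu_j$.

It follows that $Q_k$ stochastically dominates $H^{-1}\sum_{j\le m_k}\lambda_jZ_j^2$, with $Z_j$ independent standard normal. This sum has mean $t_k^-$ and variance at most $2\lambda_{m_k}t_k^-/H=o\{(t_k^-)^2\}$. By Proposition 1 and Chebyshev's inequality,
$$P(\hat k=k_0)\le P(Q_{k_n}<b_{n,k_n})+o(1)\to0.$$

For the corollary, put $f=u\sqrt{p^*}$. For compactly supported $u$, which are dense in the space defining $\lambda_j$, integration by parts gives
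$$Eu^2=\int f^2,\qquad\mathcal E(u)=\int\big(\|\nabla f\|^2-\tfrac14W^*f^2\big).$$
On $\mathbb T^d$, $W^*$ is bounded. So $\lambda_j$ differs by $O(1)$ from the corresponding eigenvalue of $-\Delta$, and counting lattice points gives $\lambda_j\sim(j/\omega_d)^{2/d}$. Hence
$$t_k^-\sim\frac{d}{(d+2)H}\,m_k\,(m_k/\omega_d)^{2/d}.\tag{A.6}$$
For the Baker PDF, $-W^*/4=\alpha^2x^2/4+O(1)$. Comparison with the harmonic oscillator gives $\lambda_j=\alpha j+O(1)$, and so $t_k^-\sim\alpha m_k^2/(2H)$.

Part 1 of the corollary follows because $k_n$ is admissible and $b_{n,k_n}\sim m_{k_n}\log n$. For part 2, choose $k_n$ with $h_{k_n}\asymp(\log n)^a$, where $a(1+2/d-\gamma)>1$. Then $b_{n,k_n}\sim h_{k_n}^\gamma\log n=o(t_{k_n}^-)$. ∎

### A.5 Proof of Theorem 3

Write $\|\cdot\|_2$ for the $L^2$ norm under normalized Lebesgue measure. Since $p^*$ is smooth and positive, $\mathcal E(u)\asymp\|\nabla u\|_2^2$.

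*Step 1: an exact formula.* Let $e_1,e_2,\dots$ be $\mathcal E$-orthonormal, with the first $h_k$ spanning $\mathcal V_k$. Put
$$\xi_k=(\mathcal Le_j)_{j\le h_k},\quad S_k=E\xi_k\xi_k^T,\quad X_k=\sqrt nP_n\xi_k,\quad\hat\Gamma_k=\big(P_n(\nabla e_i\cdot\nabla e_j)\big)_{i,j\le h_k}.$$
Then $E\xi_k=0$ and $E\hat\Gamma_k=I$. If $q\propto p^*e^u$, then $W(\cdot,q)-W^*=-\|\nabla u\|^2-2\mathcal Lu$. So for $k\ge k_0$ and invertible $\hat\Gamma_k$,
$$R_{n,k}=X_k^T\hat\Gamma_k^{-1}X_k.\tag{A.7}$$
Also, $HA_k$ is $S_k$ with its first $h_{k_0}$ rows and columns deleted.

For fixed $k$, the objective is a quadratic whose coefficients converge almost surely and whose limit is strictly concave. Hence $G_{n,k_0}\to H>0$, while $G_{n,k}$ has a smaller limit for $k<k_0$. Almost surely, underfitting eventually stops. By (A.7), $T_{n,k}$ converges in law to $Q_k$ for each fixed $k>k_0$.

For $u\in\mathcal V_k$, the Cauchy–Schwarz inequality on Fourier coefficients gives
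$$\sup_x\|\nabla u\|^2\le ch_k\mathcal E(u),\qquad\sup_x(\mathcal Lu)^2\le ck^2h_k\mathcal E(u).\tag{A.8}$$
The second bound says that $\|\xi_k(x)\|^2\le ck^2h_k$.

*Step 2: traces.* For $u,v\in\mathcal V_k$,
$$E(\mathcal Lu\,\mathcal Lv)=-\mathcal E(u,\mathcal Lv)=\mathcal E(u,-\Delta v)-\mathcal E(u,\nabla\log p^*\cdot\nabla v).$$
By Parseval's identity, the last term is at most $ck\{\mathcal E(u)\mathcal E(v)\}^{1/2}$ in absolute value. The operator $-\Delta$ maps $\mathcal V_k$ to itself, has eigenvalues $\|j\|^2$ for $j\in\mathcal J_k$, and has $\mathcal E$-operator norm at most $ck^2$. So $S_k$ is the matrix of $-\Delta$ plus a matrix of norm $O(k)$. Traces do not depend on the basis, and therefore
$$\|S_k\|\le ck^2,\qquad\operatorname{tr}S_k=\sum_{j\in\mathcal J_k}\|j\|^2+O(kh_k),\qquad\operatorname{tr}S_k^2=\sum_{j\in\mathcal J_k}\|j\|^4+O(k^3h_k).\tag{A.9}$$
Now $Ht_k=\operatorname{tr}S_k-\operatorname{tr}S_{k_0}\sim d\,\omega_dk^{d+2}/(d+2)$. With (A.6), this proves the first assertion of part 1.

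*Step 3: orders up to $\bar N_n$.* We use the matrix Chernoff bound (Tropp 2012, Theorem 1.1). Consider a sum of independent positive semidefinite $h\times h$ matrices, each of norm at most $B$, with total mean $I$. For $0<\epsilon<1$, it differs from $I$ in norm by more than $\epsilon$ with probability at most $2he^{-\epsilon^2/(3B)}$.

For $\hat\Gamma_{\bar N_n}$, (A.8) gives $B\le c/\log^2n$, so these probabilities are summable in $n$. The smaller matrices $\hat\Gamma_k$ are principal submatrices. Hence, almost surely,
$$R_{n,k}=\{1+o(1)\}\|X_k\|^2\quad\text{uniformly in }k_0\le k\le\bar N_n.\tag{A.10}$$
Next, $E\|X_k\|^2=\operatorname{tr}S_k$. For $h_k\le n$,
$$\operatorname{Var}\|X_k\|^2\le2\operatorname{tr}S_k^2+n^{-1}E\|\xi_k\|^4\le ck^4h_k\le c(\operatorname{tr}S_k)^2/h_k.$$
Apply Chebyshev's inequality at $\bar N_n$ and at the indices $\lceil(1+\delta)^i\rceil$ in $[m/2,\bar N_n]$. For fixed $\delta$ and fixed relative error, the failure probabilities sum to $O(1/m)$. Between these indices, use the monotonicity of $\|X_k\|^2$ and the relation $\operatorname{tr}S_k\sim ck^{d+2}$. Taking $\delta$ small, we obtain for every $\epsilon>0$
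$$\lim_{m\to\infty}\limsup_{n\to\infty}P\Big(\max_{m\le k\le\bar N_n}|T_{n,k}/t_k-1|>\epsilon\Big)=0.\tag{A.11}$$

We also need an almost sure bound. For independent centred Euclidean vectors of norm at most $B$, the norm of one of the first $N$ partial sums exceeds $r$ with probability at most $2e^{-r^2/(2NB^2)}$ (Pinelis 1994, Theorem 3.5). Apply this to $\xi_k$ for $k=1,2,4,\dots,2^i$, with $N=2^i$ and $r^2=6NB^2\log i$. The total probability $2(i+1)i^{-3}$ is summable. By (A.8), (A.10) and monotonicity in $k$,
$$\max_{k_0<k\le\bar N_n}T_{n,k}/k^{d+2}=O(\log\log n)\quad\text{almost surely}.\tag{A.12}$$

*Step 4: orders beyond $\bar N_n$.* Here $\hat\Gamma_k$ may be nearly singular. We show that almost surely, for all large $n$,
$$T_{n,k}\le n^{ck}\quad\text{for all }k>k_0\text{ with }h_k\le n.\tag{A.13}$$

We start with a Remez-type estimate. A nonzero trigonometric polynomial of degree at most $k$ in one variable satisfies $|f(x)|=a\prod_l|e^{ix}-z_l|$, with at most $2k$ factors. We have
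$$\sup|f|\le a\prod_l(1+|z_l|),\qquad |e^{ix}-z|\ge(1+|z|)\,|\sin\{(x-\arg z)/2\}|.$$
For $0<\delta<1$, each sine factor is below $\delta$ on a set of normalized measure at most $\delta$. Hence $|f|\ge\delta^{2k}\sup|f|$ outside a set of measure $2k\delta$. In $d$ variables, start at a maximizer of $|f|$ and replace its coordinates one at a time. By Fubini's theorem, every $f\in\mathcal V_k$ satisfies
$$|f|\ge\delta^{2kd}\sup|f|\quad\text{outside a set of measure at most }2kd\delta.\tag{A.14}$$

Let $h=h_k\le n$. Take a Lebesgue-orthonormal basis $(\psi_j)$ of $\mathcal V_k$, and put $\Psi=(\psi_j(x_i))_{i,j\le h}$. Let $d_i$ be the distance from row $i$ to the span of the other rows. A unit vector orthogonal to the other rows can be chosen independently of $x_i$. It defines $f\in\mathcal V_k$ with $\sup|f|\ge\|f\|_2=1$ and $d_i\ge|f(x_i)|$.

Use (A.14) with $\delta=n^{-5}$, the boundedness of $p^*$, and a union bound over $i,k\le n$. Except with probability $O(n^{-2})$, we get $d_i\ge n^{-10kd}$ for all such $i$ and $k$. The identity $\|\Psi^{-1}\|_F^2=\sum_id_i^{-2}$, used in this way by Tao and Vu (2010), then gives
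$$P_nf^2\ge n^{-2-20kd}\|f\|_2^2\qquad(f\in\mathcal V_k).$$
Apply this to $f=v\cdot\nabla u$, where $u\in\mathcal V_k$ and $v=(1,2k+1,\dots,(2k+1)^{d-1})$. For $j\in\mathcal J_k$, $v\cdot j$ is a nonzero integer. So $\|f\|_2\ge\|u\|_2\ge\|\nabla u\|_2/k$. Since $|f|\le\|v\|\,\|\nabla u\|$ pointwise, we obtain $\hat\Gamma_k\succeq n^{-ck}I$. Finally, $\|X_k\|^2\le cn^4$ by (A.8). Now (A.13) follows from (A.7) and the Borel–Cantelli lemma.

*Step 5: parts 1 and 2.* For sufficiency in part 1, use tightness of $T_{n,m}$ for $k\le m$, (A.11) for $m\le k\le\bar N_n$, and (A.13) for larger $k$.

For necessity, note that $T_{n,k}\ge T_{n,k_0+1}$ when $G_{n,k_0}>0$, and the limit law of $T_{n,k_0+1}$ is unbounded. So consistency forces $\underline b_n\to\infty$. If then $b_{n,k_n}\le(1-\epsilon)t_{k_n}$ along a subsequence, we must have $k_n\to\infty$ and eventually $k_n\le\bar N_n$. By (A.11), $P(\hat k=k_0)\to0$ along that subsequence.

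In part 2, first let $\gamma\ge1+2/d$. Then $b_{n,k}\ge ck^{d+2}\log n$, which dominates (A.12). For $k>\bar N_n$ we have $k\ge c(n/\log^2n)^{1/d}$, so
$$\log(1+b_{n,k}/n)\ge ck^2h_k(\log n)/n\ge ck^2/\log n\gg k\log n.$$
This dominates (A.13), and almost sure consistency follows. If $\gamma<1+2/d$, take $k_n=\lceil(\log n)^a\rceil$ with $a(d+2-d\gamma)>1$. Then $b_{n,k_n}=o(t_{k_n})$, and (A.11) gives $P(\hat k=k_0)\to0$.

*Step 6: part 3.* For MIC2, $b_{n,k}=m_k\log n+o(1)$ uniformly over $k=O(K_n^*)$. Also $t_k/m_k\sim dk^2/\{(d+2)H\}$ as $k\to\infty$. If $\limsup K_n/K_n^*<1$, then $\liminf r_n>1$ and part 1 applies. If $K_n\ge(1+\epsilon)K_n^*$, then $b_{n,k}/t_k\to(1+\epsilon)^{-2}$ at $k=\lfloor(1+\epsilon)K_n^*\rfloor$, and (A.11) applies.

Now let $d=1$, and write $K=K_n$ and $K^*=K_n^*$. The probability of correct selection is nonincreasing in $K$. Passing to subsequences, it therefore suffices to prove (3.3) when $(K^*-K)/\sqrt{K^*}\to z\in\mathbb R$.

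Restrict the coordinates of $u$ in the basis $(e_j)$ to the unit ball. By (A.8), the restricted models $q\propto p^*e^u$ are polynomially regular, so $K$ is admissible. The unrestricted maximizers $-n^{-1/2}\hat\Gamma_k^{-1}X_k$, $k_0\le k\le K$, all lie in that ball with probability tending to one. Hence Proposition 1 applies, and
$$P(\hat k=k_0)=P(Q_k-t_k<\delta_k,\ k_0<k\le K)+o(1),\qquad\delta_k:=b_{n,k}-t_k.$$
By (A.9) and $\log n=K^{*2}/(3H)$, uniformly in $k_0<k\le K$,
$$\delta_k=\frac{2(k-k_0)}{3H}\{K^{*2}-k^2+O(k)\}.\tag{A.15}$$
Apply (A.4) with $y=2\log K$ to each $Q_k$ and each $Q_K-Q_k$. With probability tending to one, for all $k_0<k\le K$,
$$|Q_k-t_k|\le ck^{5/2}\log K,\qquad|(Q_K-t_K)-(Q_k-t_k)|\le cK^2(K-k)^{1/2}\log K.$$

For $k\le K-K^{3/4}$, (A.15) gives $\delta_k\ge ckK^{7/4}$. The first bound then shows that all these constraints hold. For larger $k$, the function $(k-k_0)(K^{*2}-k^2)$ is decreasing, so $\delta_k\ge\delta_K-O(K^2)$. In this range the second bound is $o(K^{5/2})$. Up to events of vanishing probability, the event of interest thus lies between
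$$\{Q_K-t_K<\delta_K-o(K^{5/2})\}\quad\text{and}\quad\{Q_K-t_K<\delta_K\}.$$

By (A.9), deleting $h_{k_0}$ rows and columns changes $\operatorname{tr}S_K^2$ by $O(K^4)$. Hence $\operatorname{Var}Q_K=2\operatorname{tr}A_K^2\sim4K^5/(5H^2)$. Since $\rho_K=O(K^2)$, Lyapunov's theorem shows that $Q_K$ is asymptotically normal. Finally, (A.15) gives $\delta_K=\{4z/(3H)+o(1)\}K^{5/2}$. So $\delta_K/\sqrt{\operatorname{Var}Q_K}\to2\sqrt5z/3$, which proves (3.3). ∎

### A.6 Proof of Corollary 4

Let $e$ denote the residual, and put
$$\psi(e,\eta)=-\frac{\alpha e}{s^2}-\frac{2\nu e}{s^2+e^2}.$$
Then $W=w(e,\eta)$ with $w=-\psi^2-2\partial_e\psi$. The function $w$ and its derivatives up to order three are $O(1+e^2)$. The errors have Gaussian tails, so integration by parts gives Assumption 1. Comparison with Legendre polynomials gives $\sum_{j\le k}\phi_j(z)^2\le ck^2$. Hence $EL_k^2$, $EL_k'$ and $EU_k^3$ grow polynomially in $k$.

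For the last inequality in (3.1), let $e$ be the true error and put
$$f(m,\eta)=E\{\psi(e-m,\eta)-\psi(e,\eta^*)\}^2.$$
The rational function $\psi(\cdot-m,\eta)$ has poles $m\pm is$, residues $-\nu$, and slope $-\alpha/s^2$ at infinity. It therefore determines $(m,\eta)$. Its four parameter derivatives are linearly independent, as one sees by inspecting the double poles, the simple poles and the slope in turn. Also, $f(m,\eta)\ge cm^2$ for large $|m|$. By compactness, $f(m,\eta)\ge c(m^2+\|\eta-\eta^*\|^2)$ everywhere.

Substituting $m=\sum_j(\beta_j-\beta_j^*)\phi_j(z)$ and averaging over $z$ gives the required quadratic growth, uniformly in $k$. Thus $D_k$ is positive definite. The relations (A.5) remain valid with derivatives in $y$, so $\Lambda_k$ is positive definite as well. The list is therefore polynomially regular.

For $j>k_0$, the $\phi_j$ are centred, orthonormal, orthogonal to the lower-degree polynomials, and independent of the error. The corresponding blocks of $D_k$ and $\Lambda_k$ are therefore fixed multiples of the identity, with no cross terms. Hence $A_k=\rho I$ for a constant $\rho>0$, and $t_k=\rho(k-k_0)$. For MIC2, $\underline b_n\ge\log n$ and $r_n\ge(\log n)/\rho$. Theorem 1 applies whenever $K_n\le n^c$ with $c$ small enough. ∎
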